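\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Central Limit Theorems and Convex Functions:\\ An Edgeworth Expansion with an Absolute Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{K23} expands the expectation of an integral of ReLU ridge functions, evaluated at a scaled average of independent random vectors, with a remainder of order $1/n$ under Cram\'er's condition. We prove such an expansion for every convex Lipschitz function, without Cram\'er's condition. In every dimension, the remainder is at most an absolute constant times the fourth-moment Lyapunov ratio. The result has a non-uniform version, it gives the rate $1/n$ for the expectation of any norm, and its dependence on the dimension is optimal.
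\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent mean zero random vectors in $\R^d$ such that $W_n=n^{-1/2}\sum_{i=1}^nX_i$ has identity covariance, and let $Z\sim N(0,I_d)$. A finite sample central limit theorem is a bound on
\[
\Delta_f(W_n,Z):=|\E f(W_n)-\E f(Z)|
\]
for a class of functions $f$. An Edgeworth expansion does more. It identifies the term of order $n^{-1/2}$ in this difference and bounds what is left.

The classical expansions need regularity of either the summands or the function. One assumes Cram\'er's condition on the characteristic function \citep[Section 20]{BR10}, or one assumes that $f$ has enough derivatives \citep{GH78,Barbour86}. \citet{K23} reaches some non-smooth functions of high-dimensional vectors through integral representations. Theorem 3.1 of that paper writes $f$ as an integral of the ridge functions $(\ip{a}{x}-t)_+$, and its Proposition 4.2 expands the expectation of each of them. For identically distributed summands satisfying Cram\'er's condition, the remainder has order $n^{-1}(1+t)^{-3}$ for $t\ge0$. This leads to the rate $1/n$ for the expected Euclidean norm. The removal of the condition on the characteristic function is left there for future work.

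On the line, every convex function is a mixture of ReLU functions, up to an affine term. In higher dimensions this fails, and a reduction to the line covers only a special class of convex functions. For a general convex Lipschitz function, the best bound with an absolute constant that we know is
\[
\Delta_f(W_n,Z)\le C\,\mathrm{Lip}(f)\sqrt{\beta},\qquad \beta:=\frac1{n^2}\sum_{i=1}^n\E|X_i|^4,
\]
which follows from the Wasserstein bound of \citet{FSWW26}. Here $|\cdot|$ is the Euclidean norm.

We show that convexity can take the place of both the integral representation and Cram\'er's condition. With $p$ denoting the usual cubic Edgeworth polynomial, every convex Lipschitz function satisfies
\begin{equation}\label{eq:intro}
\Big|\E f(W_n)-\E f(Z)-\tfrac16\E[f(Z)p(Z)]\Big|\le C\,\mathrm{Lip}(f)\,\beta,
\end{equation}
where $C$ is absolute. The summands may be lattice valued and need not be identically distributed. The correction vanishes for even functions, so for every norm the error improves from $\sqrt\beta$ to $\beta$. The full theorem allows convex functions of quartic growth. As a consequence, the factor $(1+t)^{-3}$ survives when the linear form inside the ReLU is replaced by any convex Lipschitz function.

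\paragraph{Organization.} Section~\ref{sec:prelim} fixes the notation and reviews the closest results. Section~\ref{sec:main} states the expansion, the smoothing inequality behind it, and a matching lower bound. Section~\ref{sec:app} applies the expansion to ReLU functions and to norms. Section~\ref{sec:disc} discusses its limitations. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
For vectors, matrices and tensors, $\ip{\cdot}{\cdot}$ is the entrywise inner product and $|\cdot|$ is the corresponding norm. We write $\|\cdot\|_{op}$ for the operator norm, $\preceq$ for the positive semidefinite order, and $\|U\|_q=(\E|U|^q)^{1/q}$. The letter $C$ denotes an absolute constant whose value may change. The vector $Z$ is independent of everything else, $\phi$ is its density, and $H_k=(-1)^k\nabla^k\phi/\phi$ is the $k$-th Hermite tensor.

Put $\xi_i=X_i/\sqrt n$. Unless stated otherwise, the $\xi_i$ are independent and
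\begin{equation}\label{eq:setting}
\E\xi_i=0,\qquad \sum_{i=1}^n\E[\xi_i\xi_i^\top]=I,\qquad \beta=\sum_{i=1}^n\E|\xi_i|^4<\infty .
\end{equation}
Jensen's inequality gives $\beta\ge d^2/n$. Define
\[
T=\sum_{i=1}^n\E[\xi_i^{\otimes3}],\qquad
p(z)=\ip{T}{H_3(z)}=\sum_{i=1}^n\E\big[\ip{\xi_i}{z}^3-3|\xi_i|^2\ip{\xi_i}{z}\big].
\]
The Edgeworth approximation and its remainder are
\[
\Psi(f)=\E\big[f(Z)\{1+p(Z)/6\}\big],\qquad R(f)=\E f(W_n)-\Psi(f).
\]
If $f$ is even or $T=0$, then $|R(f)|=\Delta_f(W_n,Z)$. The earlier results closest to ours concern four classes of test functions.

\paragraph{Convex sets.} \citet{Ling26} removed the factor $d^{1/4}$ from the third-moment Berry--Esseen bound of \citet{Bentkus03}. \citet{Zhilova26} proved the sharp fourth-moment bound $C\sqrt\beta$. These results apply to the level sets of a convex function, but integrating them over the levels cannot give an order below $n^{-1/2}$. For centered Euclidean balls in dimension at least five, the order $1/n$ is available; see \citet{GZ14} and \citet{NSSU26}.

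\paragraph{Lipschitz functions.} Improving on \citet{Bonis20}, \citet[Corollary 2.2]{FSWW26} showed that under~\eqref{eq:setting} the $2$-Wasserstein distance between $W_n$ and $Z$ is at most $C\sqrt\beta$. No bound like~\eqref{eq:intro} holds for all Lipschitz functions. For univariate Rademacher summands, the distance $f$ to the lattice $n^{-1/2}\mathbb Z$ has $|R(f)|\asymp n^{-1/2}$.

\paragraph{Smooth functions.} Expansions that use derivatives of $f$ in place of Cram\'er's condition are given by \citet{GH78}, \citet{Barbour86} and \citet{BPS98}, among others. The functions considered here need not be differentiable.

\paragraph{ReLU functions on the line.} For $d=1$, a remainder of order $1/n$ without Cram\'er's condition is known for $(x-t)_+$ from \citet{EJ09}; see also \citet{vonBahr65} for absolute moments. We claim no novelty for this univariate rate.

\section{Expansions for Convex Functions}\label{sec:main}
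\subsection{The main result}
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:setting} and $\beta\le1$. Let $f:\R^d\to\R$ be convex. Suppose that $|\nabla f|\le\rho^3$ almost everywhere, for some convex $1$-Lipschitz function $\rho:\R^d\to[1,\infty)$. Then
\begin{equation}\label{eq:main}
|R(f)|\le C\beta\,\{\E\rho(Z)\}^3 .
\end{equation}
In particular, $|R(f)|\le C\beta\,\mathrm{Lip}(f)$ for every convex Lipschitz function $f$.
\end{theorem}

For $\beta>1$, inequality~\eqref{eq:intro} follows from the Wasserstein bound quoted above and from $\|p(Z)\|_2\le\sqrt{6\beta}$; see~\eqref{eq:T}. So it holds for all $\beta$. The exponent $3$ in the theorem cannot be increased, since $\E f(W_n)$ could then be infinite. Because $R$ is linear, the theorem also covers differences of convex functions, with the two bounds added.

\subsection{A smoothing inequality}
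For $A\succeq0$ write $f_A(x)=\E f(x+A^{1/2}Z)$, and write $f_s=f_{sI}$. Stein's method and induction on $n$, in the manner of \citet{Bolthausen84} and \citet{Gotze91}, control $R(f_s)$ when $s$ is a large multiple of $\beta$. The difficulty is to return from $f_s$ to $f$. For $f(x)=|x|$, smoothing changes the Gaussian expectation by about $s\sqrt d$, so a direct comparison loses a factor $\sqrt d$. The next result, proved in Appendix~\ref{app:smooth}, avoids this loss.

\begin{theorem}\label{thm:smooth}
Assume~\eqref{eq:setting} and $\beta\le1$. Let $D_s$ be the supremum of $|R(f_s)|$ over all convex $1$-Lipschitz functions $f$. There is an absolute constant $s_0\in(0,1]$ such that
\[
D_0\le C(D_s+s+\beta)\qquad\text{for all }0<s\le s_0 .
\]
\end{theorem}

The proof first smooths with a covariance $A$ proportional to the square root of a fourth-moment matrix. This costs only $|A|\le2\beta$. It then raises the smaller eigenvalues of $A$ to the level $s$ along an Ornstein--Uhlenbeck flow. Along the flow, convexity bounds expected second derivatives by difference quotients, and these are bounded in terms of $D_0$ itself.

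Several ingredients have precedents. Smoothing at different scales in different directions is used for convex sets by \citet{Ling26} and \citet{Zhilova26}. The truncated exchangeable pair follows \citet{Bonis20}. Bessel's inequality is used to remove dimension factors from such arguments by \citet{FSWW26}.

\subsection{Optimality}
For univariate Rademacher summands, Stirling's formula gives
\[
\E|W_n|=\sqrt{2/\pi}\,\{1-(-1)^n/(4n)+O(n^{-2})\}.
\]
Thus the order $1/n$ is exact, and adding a term $a/n$ with $a$ independent of $n$ cannot improve it. The dependence on $d$ is also exact, even for norms and for bounded summands with a density. We write $x_+$ and $x_-$ for the coordinatewise positive and negative parts of $x$.

\begin{proposition}\label{prop:lower}
Consider the $1$-Lipschitz norm $N(x)=\max\{|x_+|,|x_-|\}$. There are absolute constants $c>0$ and $d_0$ with the following property. For every $d\ge d_0$, there is a mean zero random vector $X\in\R^d$, with identity covariance and $|X|\le3\sqrt d$, whose independent copies satisfy
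\[
\lim_{n\to\infty}n\{\E N(W_n)-\E N(Z)\}\ge cd^2\ge\frac c{81}\E|X|^4 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The example accumulates skewness over many directions, as does the lower bound of \citet{Zhilova26} for convex sets.

\section{Applications}\label{sec:app}
The two propositions of this section are proved in Appendix~\ref{app:appl}.

\subsection{Application to ReLU functions}
\begin{proposition}\label{prop:relu}
Assume~\eqref{eq:setting}. If $\beta\le1$ and $g:\R^d\to\R$ is convex and $1$-Lipschitz, then
\begin{equation}\label{eq:relu-convex}
\big|R\big((g-\E g(Z)-t)_+\big)\big|\le\frac{C\beta}{(1+t)^3}\qquad\text{for all }t\ge0 .
\end{equation}
If $d=1$, then for every value of $\beta$ and every $t\in\R$,
\begin{equation}\label{eq:relu-line}
\Big|\E(W_n-t)_+-\E(Z-t)_+-\frac{T}{6}\,t\phi(t)\Big|\le\frac{C\beta}{(1+|t|)^3}.
\end{equation}
\end{proposition}

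For identically distributed summands, \eqref{eq:relu-line} gives Proposition 4.2 of \citet{K23} without the characteristic function term, and with decay in both tails.\footnote{The correction is printed there with the opposite sign. The sign here comes from $\E[(Z-t)_+H_3(Z)]=t\phi(t)$.} Inequality~\eqref{eq:relu-convex} extends it from linear to convex $g$.

The bound passes to integral representations. Suppose that $f$ is real valued, $f(x)=\int e^{i\ip\omega x}\check f(\omega)d\omega$, and $\int(1+|\omega|^2)|\check f(\omega)|d\omega<\infty$. By Theorem 3.1 of \citet{K23}, $f$ is an affine function plus an integral of $(\pm\ip\omega x-u)_+$ over $\omega\in\R^d$ and $u\ge0$, against a density of absolute value at most $|\check f(\omega)|$. Apply~\eqref{eq:relu-line} to $\pm\ip{\omega}{W_n}/|\omega|$ and integrate over $u$. Fubini's theorem gives
\[
|R(f)|\le C\int_{\R^d}\sum_{i=1}^n\frac{\E\ip{\omega}{\xi_i}^4}{|\omega|^2}\,|\check f(\omega)|\,d\omega ,
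\]
with no assumption beyond~\eqref{eq:setting}.

\subsection{Application to norms}
\begin{proposition}\label{prop:norm}
Let $X_1,\ldots,X_n$ be independent and identically distributed, with mean zero and invertible covariance $\Sigma$. Let $G$ be a centered Gaussian vector with covariance $\Sigma$, and let $N$ be a seminorm on $\R^d$.
\begin{enumerate}[label=(\alph*)]
\item Put $\sigma_N=\sup_{|u|=1}N(\Sigma^{1/2}u)$. If $n\ge\E|\Sigma^{-1/2}X_1|^4$, then for $1\le q\le4$,
\[
|\E N(W_n)^q-\E N(G)^q|\le C\,\frac{\E|\Sigma^{-1/2}X_1|^4}{n}\,\sigma_N\{\E N(G)\}^{q-1}.
\]
\item Suppose that $N(x)=\int|\ip ax|\,\pi(da)$ for a finite measure $\pi$ on the unit sphere, and that $\E\ip a{X_1}^4\le L(\E\ip a{X_1}^2)^2$ for all $a$. Then for every $n$,
\[
|\E N(W_n)-\E N(G)|\le\frac{CL}{n}\,\E N(G).
\]
\end{enumerate}
\end{proposition}

Part (a) covers, for example, the maximum norm and the operator norm of a matrix. Part (b) needs only the univariate bound at $t=0$. For the Euclidean norm it gives $CL\sqrt{\tr\Sigma}/n$. The corresponding bound in \citet[Section 4.1]{K23} is $CL\sqrt{d\|\Sigma\|_{op}}/n$ plus a characteristic function term.

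\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:main} gives an Edgeworth expansion for convex functions under fourth moments alone, with a remainder of optimal order. Since $\beta\ge d^2/n$, it is informative when $d^2$ is small compared with $n$. Proposition~\ref{prop:lower} shows that the factor $d^2$ is unavoidable for the class as a whole. Particular functions allow much larger dimensions, as in Proposition~\ref{prop:norm}(b). Likewise, if $f$ depends only on a projection of $x$, the theorem can be applied to the projected summands. We have not computed the constant $C$. The proof uses independence in both the resampling step and the induction, and we do not treat dependent summands.

\newpage
\appendix
\section{Auxiliary Results}\label{app:aux}
In Appendices~\ref{app:aux}--\ref{app:main} we assume~\eqref{eq:setting} and $\beta\le1$, and we write $W=W_n$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and put $\delta_i=\xi_i'-\xi_i$.

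Orthogonality of the Hermite polynomials gives, for every $k$-tensor $S$ and every square integrable scalar or vector function $F$,
\begin{equation}\label{eq:bessel}
\E\ip{S}{H_k(Z)}^2\le k!\,|S|^2,\qquad |\E[F(Z)\otimes H_k(Z)]|^2\le k!\,\E|F(Z)|^2 .
\end{equation}
Let $Tx$ be the contraction of $T$ with a vector $x$. By the Cauchy--Schwarz inequality,
\[
|T|^2=\sum_i\E\ip{\xi_i^{\otimes2}}{T\xi_i}\le\sqrt\beta\,\Big(\sum_i\E|T\xi_i|^2\Big)^{1/2}=\sqrt\beta\,|T| .
\]
Hence
\begin{equation}\label{eq:T}
|T|^2\le\beta,\qquad \E p(Z)^2\le6\beta,\qquad \E|\nabla p(Z)|^2=3\E p(Z)^2\le18\beta .
\end{equation}

Fix $m\in\{0,3\}$. A \emph{weight} is a function $w=c\rho^m$, where $c>0$ and $\rho\ge1$ is convex and $1$-Lipschitz. We write $f\prec w$ if $f$ is convex and $|\nabla f|\le w$ almost everywhere.

Appendices~\ref{app:aux}--\ref{app:main} are applied first with $m=0$, when the weights are constants, and then with $m=3$. The second pass uses the conclusion of the first only in Lemma~\ref{lem:weights}(v). Throughout, test functions are $O(1+|x|^4)$ and derivatives of their Gaussian smoothings are $O(1+|x|^3)$. This justifies the interchanges of derivatives, integrals and expectations below.

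\begin{lemma}\label{lem:weights}
Let $w=c\rho^m$ be a weight and let $f\prec w$.
\begin{enumerate}[label=(\roman*)]
\item The function $w$ is convex, and $w(x+y)\le w(x)(1+|y|)^3$. Let $A\succeq0$, and let $M$ be invertible with $\|M\|_{op}\le1$. Then $w(\cdot+y)$, $w_A$ and $w\circ M$ are weights, and
\[
f(\cdot+y)\prec w(\cdot+y),\qquad f_A\prec w_A,\qquad f\circ M\prec\|M\|_{op}\,w\circ M .
\]
\item If $G$ is Gaussian with any mean and covariance at most $9I$, then
\[
c\{\E\rho(G)\}^m\le\E w(G)\le\|w(G)\|_2\le Cc\{\E\rho(G)\}^m .
\]
\item If $0<t\le1$ and $A\succeq tI$, then $|\nabla^kf_A|\le Ct^{-(k-1)/2}w_A$ for $1\le k\le7$.
\item If $0\preceq A,A'\preceq8I$ and $|A'-A|\le8$, then
\[
\E w_{A'}(Z)\le C\E w_A(Z),\qquad |\Psi(f_{A'})-\Psi(f_A)|\le C|A'-A|\,\E w_A(Z).
\]
\item If $0<t\le1$, then $\|w(W+\sqrt tZ)\|_{4/3}\le C\E w_t(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\rho(x+y)\le\rho(x)(1+|y|)$. Also $w_A=c\tilde\rho^{\,m}$ with $\tilde\rho(x)=\|\rho(x+A^{1/2}Z)\|_3$. This function is at least one, and it is convex and $1$-Lipschitz by Minkowski's inequality. The other claims are immediate.

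(ii) The first two inequalities are Jensen's. Gaussian concentration \citep[Theorem 5.6]{BLM13} gives $\|\rho(G)-\E\rho(G)\|_6\le C$. Since $\E\rho(G)\ge1$, the third follows.

(iii) We have $\nabla^kf_t(x)=t^{-(k-1)/2}\E[\nabla f(x+\sqrt tZ)\otimes H_{k-1}(Z)]$. So~\eqref{eq:bessel} and (ii) settle the case $A=tI$. For general $A$, convolve with $N(0,A-tI)$.

(iv) Put $\Gamma_\theta=I+A+\theta(A'-A)$ for $0\le\theta\le1$. The heat equation reads
\[
\partial_\theta f_{\Gamma_\theta}=\tfrac12\ip{A'-A}{\nabla^2f_{\Gamma_\theta}} .
\]
Apply this and (iii) to $\rho\prec1$. We get $\rho_{\Gamma_\theta}(0)\le\rho_{\Gamma_0}(0)+C$. By (ii), $w_{\Gamma_\theta}(0)\le Cw_{\Gamma_0}(0)=C\E w_A(Z)$, which contains the first claim. Next,
\[
\Psi(f_A)=f_{I+A}(0)+\tfrac16\ip{T}{\nabla^3f_{I+A}(0)} .
\]
By (iii) and $|T|\le1$, the derivative of this expression along the segment from $A$ to $A'$ is at most $C|A'-A|w_{\Gamma_\theta}(0)$ in absolute value. This gives the second claim.

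(v) There is nothing to prove for $m=0$. Let $m=3$ and $r=\rho_t$. Convexity gives $\{r(W)-r(W+\delta_i)\}_+\le|\ip{\nabla r(W)}{\delta_i}|$. Therefore
\[
\sum_i\E\big[\{r(W)-r(W+\delta_i)\}_+^2\,\big|\,\xi_1,\ldots,\xi_n\big]\le\Lambda:=2+\Big|\sum_i\xi_i\xi_i^\top-I\Big| ,
\]
and $\|\Lambda\|_2\le2+\sqrt\beta\le3$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM13} states that $\Var F(W)\le\sum_i\E\{F(W)-F(W+\delta_i)\}_+^2$. Applied to $r$ and $r^2$, it yields
\[
\Var r(W)\le3,\qquad \Var\{r(W)^2\}\le4\E[r(W)^2\Lambda]\le12\|r(W)\|_4^2 .
\]
It follows that $\|r(W)\|_4^2\le12+\|r(W)\|_2^2\le15+\{\E r(W)\}^2$.

The case $m=0$ gives $|R(r)|\le C$. Also $|\E[r(Z)p(Z)]|\le C$, by~\eqref{eq:T} and $\Var r(Z)\le1$. Hence $\E r(W)\le\E r(Z)+C$. Gaussian concentration, conditionally on $W$, now gives
\[
\|\rho(W+\sqrt tZ)\|_4\le\|r(W)\|_4+C\le C\E\rho_t(Z).
\]
Take third powers and use Jensen's inequality.
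\end{proof}

For $t\ge0$ define
\[
\F_t=\{h_t:\ h\prec w\text{ for a weight }w\text{ with }\E w_t(Z)\le1\},\qquad D_t=\sup_{g\in\F_t}|R(g)|,\qquad D=D_0 .
\]
For $m=0$ this is the notation of Theorem~\ref{thm:smooth}. The classes $\F_t$ decrease as $t$ grows, and each is closed under multiplication by numbers in $[0,1]$. If $\E w(Z)\le1$, then $w(0)\le1$ and $w(x)\le(1+|x|)^3$. Since $R$ vanishes on constants, $D$ is finite. By homogeneity,
\begin{equation}\label{eq:D}
|R(f)|\le D\,\E w(Z)\qquad\text{whenever }f\prec w .
\end{equation}

For $B\succeq0$ and an orthogonal projection $P$, define the Ornstein--Uhlenbeck operators
\[
U_Bf(x)=\E f\big(e^{-B}x+(I-e^{-2B})^{1/2}Z\big),\qquad L_Pf(x)=\ip{P}{\nabla^2f(x)}-\ip{Px}{\nabla f(x)} .
\]
Suppose that $A\succeq0$ commutes with $B$. Then $U_Bf_A=(f\circ e^{-B})_\Gamma$, where $\Gamma=e^{2B}(I+A)-I\succeq A+2B$. The same formula holds for $w$, and $U_B$ preserves expectations at $Z$. Lemma~\ref{lem:weights}(i) therefore shows that
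\begin{equation}\label{eq:OU}
f\prec w,\quad \E w_A(Z)\le1,\quad A+2B\succeq tI\qquad\Longrightarrow\qquad \|e^{-B}\|_{op}^{-1}\,U_Bf_A\in\F_t .
\end{equation}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
We prove the theorem for both values of $m$, with $D_s$ as just defined. The first lemma bounds expected second derivatives in terms of $D$.

\begin{lemma}\label{lem:hessian}
Let $h\prec w$ and $t,\varepsilon\in(0,1]$. For every $d\times d$ matrix $M$,
\[
|\E\ip{\nabla^2h_t(W)}{M}|\le C(D+\varepsilon)\Big\{\frac{|M|}{\varepsilon}+\frac{|MM^\top|^{1/2}}{\sqrt{\varepsilon t}}\Big\}\E w_t(Z).
\]
\end{lemma}

\begin{proof}
Assume $M\ne0$. The function $\varphi(u)=\E h(W+\sqrt tZ+uMZ/\sqrt t)$ is convex on $\R$. It equals $\E h_{A(u)}(W)$, where
\[
A(u)=tI+u(M+M^\top)+u^2MM^\top/t .
\]
By the heat equation, $\varphi'(0)=\E\ip{\nabla^2h_t(W)}{M}$.

Choose $u>0$ so that $1/u$ is the expression in braces. Then $|A(\pm u)-tI|\le3\varepsilon$. By~\eqref{eq:D} and Lemma~\ref{lem:weights}(iv),
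\[
|\varphi(\pm u)-\varphi(0)|\le|R(h_{A(\pm u)})|+|R(h_t)|+|\Psi(h_{A(\pm u)})-\Psi(h_t)|\le C(D+\varepsilon)\E w_t(Z).
\]
Finally, convexity gives $|\varphi'(0)|\le\max_\pm\{\varphi(\pm u)-\varphi(0)\}/u$.
\end{proof}

Let $\nu$ be one half of the sum of the laws of $\delta_1,\ldots,\delta_n$, and put $Q=\int|v|^2vv^\top\nu(dv)$. The measure $\nu$ is finite and symmetric. Expanding the fourth power gives $\E|\delta_i|^4\le8\E|\xi_i|^4$. Thus
\begin{equation}\label{eq:nu}
\int vv^\top\nu(dv)=I,\qquad \tr Q\le4\beta .
\end{equation}
The first identity also shows that $Q$ is positive definite.

\begin{lemma}\label{lem:generator}
Let $0<t\le1/2$, $0<\varepsilon\le1$ and $g\in\F_{2t}$. For every orthogonal projection $P$,
\[
|R(L_Pg)|\le C+C(D+\varepsilon)\Big\{\frac{\sqrt\beta}{\varepsilon\sqrt t}+\frac{|PQP|^{1/2}}{t\sqrt\varepsilon}\Big\}.
\]
\end{lemma}

\begin{proof}
Write $g=h_{2t}$, where $h\prec w$ and $\E w_{2t}(Z)\le1$. Gaussian integration by parts gives $\Psi(L_Pg)=-\frac16\E\ip{P\nabla p(Z)}{\nabla g(Z)}$. This is bounded by~\eqref{eq:T} and Lemma~\ref{lem:weights}(ii). It remains to bound $\E L_Pg(W)$.

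Put $e_v(z)=\exp\{\ip vz/\sqrt t-|v|^2/(2t)\}$. Shifting the Gaussian density gives
\begin{equation}\label{eq:shift}
\nabla^kg(x+v)=\E[\nabla^kh_t(x+\sqrt tZ)\,e_v(Z)],\qquad k=1,2 .
\end{equation}
For $|v|>\sqrt t$ set $a_v=b_v=1$. For $|v|\le\sqrt t$ set
\[
a_v=\tfrac12\{1-e_v(Z)\},\qquad b_v=1-\int_0^1e_{\theta v}(Z)\,d\theta .
\]
The derivative of $\alpha\mapsto\exp(\alpha Z_1-\alpha^2/2)$ is bounded in $L^4$ for $0\le\alpha\le1$. Hence
\begin{equation}\label{eq:ab}
\|a_v\|_4+\|b_v\|_4\le C\min\{1,|v|/\sqrt t\}.
\end{equation}

\emph{Step 1: resampling.} Interchanging $\xi_i$ and $\xi_i'$ shows that
\[
\E\big[\mathbf 1\{|\delta_i|\le\sqrt t\}\ip{P\delta_i}{\nabla g(W)+\nabla g(W+\delta_i)}\big]=0 .
\]
Also $-\E\ip{PW}{\nabla g(W)}=\sum_i\E\ip{P\delta_i}{\nabla g(W)}$. Subtract one half of the first identity from the $i$-th term of the second, and use~\eqref{eq:shift}. With $\eta_i=a_{\delta_i}\delta_i$, the result is
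\begin{equation}\label{eq:resample}
-\E\ip{PW}{\nabla g(W)}=\E\Big\langle\nabla h_t(W+\sqrt tZ),\,P\sum_i\eta_i\Big\rangle .
\end{equation}

Given $Z$, the vectors $\zeta_i=\eta_i-\E[\eta_i\mid Z]$ are independent and centered. Expanding the fourth power, and then using Minkowski's inequality with~\eqref{eq:nu} and~\eqref{eq:ab}, we get
\[
\E\Big|\sum_i\zeta_i\Big|^4\le16\sum_i\E|\eta_i|^4+3\Big\|2\int|v|^2a_v^2\,\nu(dv)\Big\|_2^2\le C\Big(\beta+\frac{\beta^2}{t^2}\Big).
\]
Lemma~\ref{lem:weights}(v), applied to $w_t$, gives $\|\nabla h_t(W+\sqrt tZ)\|_{4/3}\le C$. By H\"older's inequality, at a cost of at most $C(1+\sqrt{\beta/t})$, we may replace $\sum_i\eta_i$ in~\eqref{eq:resample} by
\[
\sum_i\E[\eta_i\mid Z]=-\int_{|v|\le\sqrt t}v\{e_v(Z)-1\}\,\nu(dv).
\]
The region $|v|>\sqrt t$ contributes nothing here, by the symmetry of $\nu$. By~\eqref{eq:shift}, the right side of~\eqref{eq:resample} then becomes
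\[
-\int_{|v|\le\sqrt t}\E\ip{Pv}{\nabla g(W+v)-\nabla g(W)}\,\nu(dv)
=-\int_{|v|\le\sqrt t}\int_0^1\E\ip{\nabla^2g(W+\theta v)}{Pvv^\top}\,d\theta\,\nu(dv).
\]
Add $\E\ip P{\nabla^2g(W)}$, and use~\eqref{eq:nu} and~\eqref{eq:shift} again. We obtain
\begin{equation}\label{eq:kernel}
\big|\E L_Pg(W)-\E\ip{\nabla^2h_t(W+\sqrt tZ)}{PB}\big|\le C\big(1+\sqrt{\beta/t}\big),\qquad B:=\int b_v\,vv^\top\nu(dv).
\end{equation}
The symmetric matrix $B$ is a function of $Z$ alone.

\emph{Step 2: the size of $B$.} By~\eqref{eq:nu} and the Cauchy--Schwarz inequality,
\[
\ip y{Bx}^2\le|y|^2\int b_v^2\ip vx^2\,\nu(dv)\qquad\text{for all }x,y .
\]
Thus $B^2\preceq S:=\int b_v^2\,vv^\top\nu(dv)$. For $M=PB$ we get $0\preceq MM^\top\preceq PSP$, and so $|MM^\top|\le|PSP|$. Now~\eqref{eq:ab} gives
\begin{equation}\label{eq:M}
\begin{split}
\E|M|^2&\le\E\tr S\le C\beta/t,\\
\E|MM^\top|^2&\le\iint\ip{Pv}{Pv'}^2\,\E[b_v^2b_{v'}^2]\,\nu(dv)\nu(dv')\le C|PQP|^2/t^2 .
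\end{split}
\end{equation}

\emph{Step 3: conclusion.} Condition on $Z=z$ in~\eqref{eq:kernel}, and apply Lemma~\ref{lem:hessian} to $h(\cdot+\sqrt tz)\prec w(\cdot+\sqrt tz)$. The last factor in that lemma is then $w_{1+t}(\sqrt tz)$. By Lemma~\ref{lem:weights}(ii),
\[
\|w_{1+t}(\sqrt tZ)\|_2\le C\E w_{2t}(Z)\le C .
\]
Integrate over $z$, using the Cauchy--Schwarz inequality and~\eqref{eq:M}. This proves the lemma. The term $\sqrt{\beta/t}$ in~\eqref{eq:kernel} is absorbed because $(D+\varepsilon)/\varepsilon\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $0<s\le1$ and $\beta\le\varepsilon\le1$. Put $A=(\beta Q)^{1/2}$, and let $P_t$ be the spectral projection of $A$ onto the eigenvalues below $t$. On the range of $P_t$ we have $Q\preceq(t^2/\beta)I$. Hence~\eqref{eq:nu} gives
\begin{equation}\label{eq:A}
|A|^2=\beta\tr Q\le4\beta^2,\qquad |P_tQP_t|^2\le(t^2/\beta)\tr Q\le4t^2 .
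\end{equation}

First suppose that $f\prec w$ and $\E w_A(Z)\le1$. Let $B_t=(tI-A)P_t$ and $g^{(t)}=U_{B_t}f_A$. Since $A+2B_t\succeq tI$, \eqref{eq:OU} shows that $g^{(t)}\in\F_t$. In an eigenbasis of $A$, with eigenvalues $\alpha_j$, the operator $U_{B_t}$ is a product of univariate Ornstein--Uhlenbeck operators at the times $(t-\alpha_j)_+$. So $g^{(0)}=f_A$, and $\partial_tg^{(t)}=L_{P_t}g^{(t)}$ for all but finitely many $t$.

Apply Lemma~\ref{lem:generator} with $t/2$ in place of $t$. By~\eqref{eq:A} and $\beta\le\varepsilon$,
\[
|R(L_{P_t}g^{(t)})|\le C+C(D+\varepsilon)/\sqrt{\varepsilon t}.
\]
Integration over $0<t<s$ gives
\begin{equation}\label{eq:fA}
|R(f_A)|\le D_s+Cs+C(D+\varepsilon)\sqrt{s/\varepsilon}.
\end{equation}

Now let $f\prec w$ and $\E w(Z)\le1$. By Lemma~\ref{lem:weights}(iv) and~\eqref{eq:A}, both $\E w_A(Z)$ and $\E w_{4A}(Z)$ are at most $C$. So $|R(f_A)|$ and $|R(f_{4A})|=|R((f_{3A})_A)|$ are at most $C$ times the right side of~\eqref{eq:fA}. The same lemma shows that $\Psi(f_A)$ and $\Psi(f_{4A})$ are within $C\beta$ of $\Psi(f)$.

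For each $x$, the function $u\mapsto\E f(x+uA^{1/2}Z)$ is even and convex. Comparing its values at $0$, $1$ and $2$ gives
\[
2f_A-f_{4A}\le f\le f_A .
\]
Take expectations at $W$ to get $|R(f)|\le2|R(f_A)|+|R(f_{4A})|+C\beta$. Therefore, for an absolute constant $C_1\ge1$,
\[
D\le C_1\big\{D_s+s+\beta+(D+\varepsilon)\sqrt{s/\varepsilon}\big\}.
\]
Set $s_0=1/(4C_1^2)$. For $s\le s_0$, choose $\varepsilon=\max\{\beta,4C_1^2s\}\le1$. The coefficient of $D$ on the right is then at most $1/2$. Since $D$ is finite, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We show that $D\le K\beta$ for an absolute constant $K$. For $m=0$ this is the Lipschitz assertion. For $m=3$ it gives~\eqref{eq:main}, by~\eqref{eq:D} and Lemma~\ref{lem:weights}(ii). Write
\[
\Sigma_i=\E[\xi_i\xi_i^\top],\quad T_i=\E[\xi_i^{\otimes3}],\quad \beta_i=\E|\xi_i|^4,\quad W^{(i)}=W-\xi_i,\quad \mathcal Tg=\ip T{\nabla^3g}.
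\]

\paragraph{Step 1: interpolation.} Let $0<s\le1$, $f\in\F_s$ and $\tau(t)=\min\{1,s+t\}$. By~\eqref{eq:OU}, $e^tU_{tI}f\in\F_{\tau(t)}$. In particular, $|R(U_{tI}f)|\le e^{-t}D\to0$. Since $\partial_tU_{tI}f=L_IU_{tI}f$, we obtain
\begin{equation}\label{eq:interp}
D_s\le\int_0^\infty e^{-t}\sup_{g\in\F_{\tau(t)}}|R(L_Ig)|\,dt .
\end{equation}

\paragraph{Step 2: Taylor expansion.} Fix $0<\tau\le1$ and $g=h_\tau$, where $h\prec w$ and $\E w_\tau(Z)\le1$. Put $F_i(y)=\E g(W^{(i)}+y)$. Suppose that a number $J$ satisfies
\begin{equation}\label{eq:J}
|\nabla^kF_i(y)|\le J(1+|y|)^3\qquad\text{for all }i,\ y\text{ and }1\le k\le4 .
\end{equation}
We claim that
\begin{equation}\label{eq:taylor}
|R(L_Ig)|\le C\beta(1+J)+\tfrac12|R(\mathcal Tg)| .
\end{equation}

For $k=1,2,3$, the tensor $\nabla^kF_i(y)$ differs from its Taylor polynomial of degree $3-k$ at zero by at most $CJ(|y|^{4-k}+|y|^3)$. For $|y|\le1$ this is Taylor's theorem, and for $|y|>1$ it follows by bounding each term separately. By independence and $\E\xi_i=0$,
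\begin{align*}
\E\ip{\xi_i}{\nabla g(W)}&=\ip{\Sigma_i}{\nabla^2F_i(0)}+\tfrac12\ip{T_i}{\nabla^3F_i(0)}+O(J\beta_i),\\
\E\ip{\Sigma_i}{\nabla^2g(W)}&=\ip{\Sigma_i}{\nabla^2F_i(0)}+O(J\beta_i),\\
\E\ip{T_i}{\nabla^3g(W)}&=\ip{T_i}{\nabla^3F_i(0)}+O(J\beta_i),
\end{align*}
with absolute implied constants. The last two lines use
\[
\E|\xi_i|^k\,\E(|\xi_i|^{4-k}+|\xi_i|^3)\le\beta_i+\beta_i^{(k+3)/4}\le2\beta_i,\qquad k=2,3 .
\]
Summing over $i$ gives $\E L_Ig(W)=-\frac12\E\mathcal Tg(W)+O(J\beta)$.

The operator $L_I$ is symmetric for the Gaussian measure, and $L_Ip=-3p$. Hence $\Psi(L_Ig)=-\frac12\E\mathcal Tg(Z)$. Finally,
\[
\E\mathcal Tg(W)-\E\mathcal Tg(Z)=R(\mathcal Tg)+\tfrac16\ip{T\otimes T}{\nabla^6g_1(0)} .
\]
The last term is $O(\beta)$ by~\eqref{eq:T} and Lemma~\ref{lem:weights}(iii). This proves~\eqref{eq:taylor}.

\paragraph{Step 3: a crude bound.} By Lemma~\ref{lem:weights}(iii), $|\nabla^kg|\le C\tau^{-3/2}w_\tau$ for $1\le k\le4$. Jensen's inequality and parts (i) and (v) of that lemma give
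\[
\E w_\tau(W^{(i)}+y)\le(1+|y|)^3\,\E w_\tau(W)\le C(1+|y|)^3 .
\]
Also $\E[w_\tau(Z)|p(Z)|]\le C$. So~\eqref{eq:J} holds with $J=C\tau^{-3/2}$, and $|R(\mathcal Tg)|\le C\tau^{-3/2}$. By~\eqref{eq:interp} and~\eqref{eq:taylor}, $D_s\le Cs^{-3/2}$. Theorem~\ref{thm:smooth} with $s=s_0$ now yields an absolute constant $C_2$ such that
\begin{equation}\label{eq:crude}
D\le C_2\qquad\text{whenever }\beta\le1 .
\end{equation}

\paragraph{Step 4: a bound from $n-1$ summands.} Suppose that $\beta\le1/4$, so that $n\ge4$. Suppose also that the inequality $D\le K\beta$ is known for all families of $n-1$ summands satisfying~\eqref{eq:setting} with Lyapunov ratio at most one.

Since $\|\Sigma_i\|_{op}\le\sqrt\beta\le1/2$, the matrix $S_i=(I-\Sigma_i)^{1/2}$ is invertible. The vectors $S_i^{-1}\xi_j$, $j\ne i$, form such a family, with ratio at most $4\beta$. Apply the hypothesis to $x\mapsto h(S_ix+y)$ and the weight $x\mapsto w(S_ix+y)$. This gives $\E h(W^{(i)}+y)=\psi(y)+r(y)$, where
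\[
\psi=h_{I-\Sigma_i}+\tfrac16\ip{T-T_i}{\nabla^3h_{I-\Sigma_i}},\qquad |r|\le4K\beta\,w_{I-\Sigma_i}.
\]
Thus $F_i=\psi_\tau+r_\tau$. Note that $|T-T_i|\le2$ and
\[
w_{(1+\tau)I-\Sigma_i}(y)\le w_{1+\tau}(y)\le(1+|y|)^3 .
\]
For $1\le k\le4$, Lemma~\ref{lem:weights}(iii) with $t=1/2$ gives $|\nabla^k\psi_\tau(y)|\le C(1+|y|)^3$. By~\eqref{eq:bessel} and Lemma~\ref{lem:weights}(ii),
\[
|\nabla^kr_\tau(y)|=\tau^{-k/2}\big|\E[r(y+\sqrt\tau Z)H_k(Z)]\big|\le CK\beta\tau^{-2}(1+|y|)^3 .
\]
So~\eqref{eq:J} holds with $J=C(1+K\beta\tau^{-2})$.

Next, $\mathcal Tg(x)=\tau^{-3/2}\E[h(x+\sqrt\tau Z)p(Z)]$. Applying~\eqref{eq:D} to each translate of $h$, we get
\[
|R(\mathcal Tg)|\le\tau^{-3/2}D\,\E[w_1(\sqrt\tau Z)|p(Z)|]\le CD\sqrt\beta\,\tau^{-3/2}.
\]
Insert these bounds in~\eqref{eq:taylor} and~\eqref{eq:interp}. For $0<s\le1$, the result is
\begin{equation}\label{eq:Ds}
D_s\le C\big(\beta+K\beta^2/s+D\sqrt{\beta/s}\big).
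\end{equation}

\paragraph{Step 5: induction.} Under the assumptions of Step 4, take $s=\lambda\beta$ with $\lambda\ge1$ and $\lambda\beta\le s_0$. Theorem~\ref{thm:smooth} and~\eqref{eq:Ds} give
\begin{equation}\label{eq:rec}
D\le C_3\big(\lambda\beta+K\beta/\lambda+D/\sqrt\lambda\big),
\end{equation}
where $C_3\ge1$ is absolute and does not depend on $K$ or $\lambda$. Set
\[
\lambda=4C_3^2,\qquad \beta_*=s_0/\lambda\le1/4,\qquad K=\max\{4C_3\lambda,\ C_2/\beta_*\}.
\]
If $\beta_*\le\beta\le1$, then $D\le K\beta$ by~\eqref{eq:crude}. This covers $n=1$, because $\beta\ge1/n$. If $\beta<\beta_*$ and the claim holds for $n-1$ summands, then~\eqref{eq:rec} gives $D\le2C_3\lambda\beta+K\beta/2\le K\beta$. The induction is complete. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Let $\zeta$ take the values $2$ and $-1/2$ with probabilities $1/5$ and $4/5$. Its first three moments are $0$, $1$ and $3/2$. Let $J$ be uniform on $\{1,\ldots,d\}$ and let $U$ be uniform on $[-\sqrt3,\sqrt3]^d$, with $\zeta,J,U$ independent. With $e_1,\ldots,e_d$ the standard basis, put
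\[
X=(\sqrt d\,\zeta e_J+U)/\sqrt2 .
\]
This vector has mean zero, identity covariance and a bounded density, and $|X|\le3\sqrt d$. Its cumulant tensors satisfy
\[
\kappa_3=a\sqrt d\sum_je_j^{\otimes3}\quad\text{with }a=3\cdot2^{-5/2},\qquad |\kappa_4|\le Cd^{3/2}.
\]
Indeed, $\kappa_4$ is a diagonal tensor with entries $O(d)$, minus one quarter of the sum of the three pairings of $I\otimes I$. Each pairing has norm $d$.

We use the local expansion in \citet[Theorem 19.2]{BR10}. For a bounded standardized law with a bounded density, and for every integer $k\ge3$, it states that the density $q_n$ of $W_n$ satisfies
\[
\sup_x(1+|x|^k)\Big|q_n(x)-\phi(x)\sum_{j=0}^{k-2}n^{-j/2}\pi_j(x)\Big|=o(n^{-(k-2)/2}).
\]
Here the $\pi_j$ are polynomials, with
\[
\pi_0=1,\qquad \pi_1=\tfrac16\ip{\kappa_3}{H_3},\qquad \pi_2=\tfrac1{24}\ip{\kappa_4}{H_4}+\tfrac1{72}\ip{\kappa_3\otimes\kappa_3}{H_6}.
\]
Take $k=d+4$ and integrate against $N$. Since $N$ is even and $\E\pi_2(Z)=0$, the limit in the proposition equals $\E[Y_d\,\pi_2(Z)]$, where $Y_d=N(Z)-\sqrt{d/2}$.

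We have $\big||Z_\pm|-\sqrt{d/2}\big|\le\big||Z_\pm|^2-d/2\big|/\sqrt{d/2}$. So $Y_d$ is bounded in every $L^q$, uniformly in $d$. By~\eqref{eq:bessel}, the term containing $\kappa_4$ contributes $O(d^{3/2})$. For the other term, put $V_d=d^{-1/2}\sum_jH_3(Z_j)$, using univariate Hermite polynomials. Then
\[
\ip{\kappa_3\otimes\kappa_3}{H_6(Z)}=a^2d^2\Big[V_d^2+\frac1d\sum_j\{H_6(Z_j)-H_3(Z_j)^2\}\Big].
\]
The average inside the brackets tends to $-6$ in $L^2$ as $d\to\infty$.

By the central limit theorem and the delta method, $(|Z_+|-\sqrt{d/2},\,|Z_-|-\sqrt{d/2},\,V_d)$ converges in law to a centered Gaussian vector $(G_1,G_2,V)$, with $\Var V=6$. The difference $G=G_1-G_2$ is the limit of $(2d)^{-1/2}\sum_jZ_j|Z_j|$. Hence
\[
\E[GV]=2^{-1/2}(\E|Z_1|^5-3\E|Z_1|^3)=2/\sqrt\pi .
\]
Write $\max\{G_1,G_2\}=(G_1+G_2+|G|)/2$, and put $b=\E[GV]/\E G^2\ne0$. Uniform integrability, symmetry and Gaussian regression give
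\[
\lim_{d\to\infty}\frac{\E[Y_d\,\pi_2(Z)]}{d^2}=\frac{a^2}{144}\E[|G|(V^2-6)]=\frac{a^2b^2}{144}\E[|G|(G^2-\E G^2)]>0 .
\]
This proves the proposition. \qed

\section{Proofs of Propositions~\ref{prop:relu} and~\ref{prop:norm}}\label{app:appl}
\begin{proof}[Proof of Proposition~\ref{prop:relu}]
We may assume $\E g(Z)=0$. Take $f=(1+t)^3(g-t)_+$ and $\rho=1+g_+$. Then $f$ is convex and $|\nabla f|\le\rho^3$. Also $\E\rho(Z)\le2$, because $\Var g(Z)\le1$. Theorem~\ref{thm:main} gives~\eqref{eq:relu-convex}.

Let $d=1$. Integration by parts gives $\E[(Z-t)_+H_3(Z)]=t\phi(t)$. So the left side of~\eqref{eq:relu-line} is $|R((\cdot-t)_+)|$. For $t\ge0$ and $\beta\le1$, use~\eqref{eq:relu-convex} with $g(x)=x$. For $t\ge0$ and $\beta>1$, use
\[
(x-t)_+\le\frac{(1+|x|)^4}{(1+t)^3},\qquad \E W_n^4\le3+\beta,\qquad |T|\le\sqrt\beta ;
\]
the proof of~\eqref{eq:T} did not need $\beta\le1$. For $t<0$, write $(x-t)_+=(x-t)+(-x-|t|)_+$. Since $R$ vanishes on affine functions, the case already proved, applied to $-W_n$, finishes the proof.
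\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
(a) We may assume $\sigma_N=1$. Put $g(x)=N(\Sigma^{1/2}x)$ and $\mu=\E g(Z)$. There is a unit vector $u$ with $g(x)\ge|\ip ux|$ for all $x$, so $\mu\ge\sqrt{2/\pi}>1/2$. Hence $\rho=1+g/(2\mu)$ is convex and $1$-Lipschitz, and $\E\rho(Z)=3/2$. The function $g^q$ is convex and even, and
\[
|\nabla g^q|\le4g^{q-1}\le32\mu^{q-1}\rho^3 .
\]
Apply Theorem~\ref{thm:main} to $g^q/(32\mu^{q-1})$ and the vectors $\Sigma^{-1/2}X_i$.

(b) Apply~\eqref{eq:relu-line} at $t=0$ to the standardized version of $\ip a{W_n}$, whose Lyapunov ratio is at most $L/n$. Since $|x|=2x_+-x$,
\[
\big|\E|\ip a{W_n}|-\E|\ip aG|\big|\le\frac{CL}n(a^\top\Sigma a)^{1/2}=\frac{CL}{n}\sqrt{\frac\pi2}\;\E|\ip aG| .
\]
Integrate over $a$ against the measure representing $N$.
\end{proof}
\end{document}
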